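# How Many Edges Must Be Recovered? Tight Bounds for Attractive Binary Pairwise Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Choi and Darwiche showed that iterative belief propagation amounts to exact inference in a model whose edges have been deleted, and they proposed to improve it by recovering some of these edges. We determine how much edge recovery can achieve in attractive binary pairwise models, measuring the error in the log partition function at the best fixed point. For $3\le k\le cn$, with $c$ an absolute constant, we construct a model on $n$ variables in which every choice of $kn$ retained edges leaves an error of $\Omega(n\log k/k)$. We then show that this is the worst case: every such model, whatever its graph, couplings and fields, has a set of at most $kn$ edges that gives an error of $O(n\log k/k)$. We prove that this set exists, but do not find it efficiently. The same argument shows that when all couplings are at most $w\le 1/2$, the mean-field and Bethe approximations err by $O(nw\log(1/w))$ on any graph, which is tight for small $w$. Finally, recovery by mutual information can spend $\Omega(n^2)$ edges where $2n$ suffice, whereas keeping the $k$ strongest edges of each variable guarantees an error of $O(n\log k/\sqrt k)$ when the fields are nonnegative.

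*Key words:* belief propagation, edge deletion, edge recovery, partition function, Bethe free energy, mean-field approximation, Ising model, lower bounds

## 1 Introduction

Iterative belief propagation (IBP) is exact on trees, and is widely used as an approximation on other graphs. Choi and Darwiche (n.d., 2006, 2008) placed it at one end of a family of approximations called ED-BP. One deletes a set of edges, compensates for each with a pair of parameters, and performs exact inference in what remains. Retaining a tree gives IBP and the Bethe approximation of the partition function. Retaining every edge gives the exact answer.

Their experiments plot the error against the number of recovered edges. The curves often fall quickly, particularly when edges are chosen by a mutual information score. This raises two questions. How quickly can the error be guaranteed to fall, if the edges are chosen as well as possible? And how close does the mutual information score come to that guarantee?

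For unrestricted models, ED-BP can be far off until nearly every edge has been recovered (Section 5.3). We therefore study *attractive* binary pairwise models, that is, ferromagnetic Ising models with arbitrary external fields. In these models every ED-BP fixed point underestimates the partition function, so the best fixed point is the one with the largest estimate. Our main result is that, for $3\le k\le cn$,

$$\sup_{\substack{\text{attractive models}\\ \text{on } n \text{ variables}}}\ \ \min_{\substack{\text{sets of at most } kn\\ \text{retained edges}}}\ \big(\text{error in }\log Z\text{ at the best fixed point}\big)\;=\;\Theta\!\left(\frac{n\log k}{k}\right).$$

Thus, for small $\varepsilon$ and large $n$, an error of $\varepsilon$ per variable requires $\Theta(\varepsilon^{-1}\log(1/\varepsilon))$ edges per variable in the worst case.

The lower bound comes from a simple model at its critical temperature. Most of the work lies in showing that no attractive model is worse. The model may have $\binom n2$ edges, with couplings of unbounded and widely differing sizes, so the known bounds in terms of norms of the coupling matrix do not help. We use instead a stability property of the best approximation, which bounds the sum of the *square roots* of the costs of its edges by $n/2$.

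The argument also applies when no edge is recovered. If all couplings are at most $w\le1/2$, the mean-field approximation of an attractive model errs by $O(nw\log(1/w))$. On a $d$-regular graph with couplings $1/d$ and arbitrary fields this is $O(n\log d/d)$, whereas the general bound of Augeri (2019) gives $O(n/\sqrt d)$.

### 1.1 Overview

Section 2 reviews edge deletion and works out the example behind our lower bound. Section 3 states the lower bound and the matching upper bound, together with a consequence for marginals. Section 4 treats fully disconnected approximations. Section 5 compares two practical rules for choosing edges, and explains the restrictions in our results. Related work is discussed in Section 6, and Section 7 concludes. Proofs appear in the Appendix. Logarithms are natural unless marked otherwise, and constants have not been optimized.

## 2 Deleting Edges in an Attractive Model

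Consider a simple graph with vertices $1,\dots,n$ and edges $E$, and the distribution on $\{-1,+1\}^n$ given by

$$Pr(x)=\frac1Z\exp\Big(\sum_i h_ix_i+\sum_{e=ij\in E}J_e\,x_ix_j\Big).$$

The model is *attractive* if every coupling $J_e$ is positive. The fields $h_i$ are arbitrary real numbers.

We identify a vector indexed by edges with a symmetric $n\times n$ matrix that vanishes off $E$. We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\rho(\cdot)$ for the spectral radius. Inequalities between vectors or matrices are entrywise. For $R\subseteq E$, the matrix $J_R$ contains only the couplings in $R$.

The following is the undirected form of ED-BP (Choi and Darwiche, n.d., Appendix A).

**Definition 1 (ED-BP)** *Let $R\subseteq E$ be the set of retained edges. For each deleted edge $e=ij\notin R$, choose an endpoint $i$, and modify the model as follows:*

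- *replace the term $J_ex_ix_j$ by $J_e\hat x_ex_j$, where $\hat X_e$ is a new variable, called a clone of $X_i$;*
- *multiply by two positive edge parameters, $\theta_e(x_i)$ and $\hat\theta_e(\hat x_e)$.*

*Let $Pr'$ and $Z'$ be the resulting distribution and partition function, and let $z_e=\sum_s\theta_e(s)\hat\theta_e(s)$. The parameters are a fixed point if, for all deleted edges $e$ and both states $s$,*

$$Pr'(X_i=s)=Pr'(\hat X_e=s)=\theta_e(s)\hat\theta_e(s)/z_e. \tag{1}$$

*The estimate of $Z$ at a fixed point is $Z'/\prod_{e\notin R}z_e$.*

Let $Z_R$ be the largest estimate over all fixed points, and define the *error*

$$\Delta(R)=\log Z-\log Z_R.$$

When $R$ is a forest, $Z_R$ is the Bethe partition function. We count all retained edges, including those of any initial spanning tree.

Our first lemma lets us bound the error by exhibiting a single distribution. Its lower bound is an instance of a theorem of Ruozzi (2012).

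**Lemma 1** *In an attractive model, the maximum defining $Z_R$ is attained. For every distribution $\mu$ on $\{-1,+1\}^n$,*

$$0\le\Delta(R)\le KL(\mu,Pr)+\sum_{e=ij\notin R}\min\big\{J_e\,\mathrm{Cov}_\mu(X_i,X_j),\ MI_\mu(X_i;X_j)\big\},$$

*where $KL$ is the Kullback–Leibler divergence and $MI$ is mutual information.*

### 2.1 An Example

With no fields and weak enough couplings, the error has a closed form. Let $t_e=\tanh J_e$, and define

$$Q(R)=2^{-n}\sum_x\prod_{e=ij\in R}(1+t_ex_ix_j)=\sum_{F}\prod_{e\in F}t_e,$$

where $F$ ranges over the subsets of $R$ in which every vertex has even degree.

**Lemma 2** *Suppose an attractive model has $h=0$ and $\|J\|<1$. Then for every $R$, the uniform parameters are the only fixed point up to scaling, and $\Delta(R)=\log Q(E)-\log Q(R)$.*

Consider now the complete graph on $s$ variables, with no fields and with all couplings equal to $1/s$. We call this model a *critical block*. It is the Curie–Weiss model at its critical temperature, where the sum of the variables has unusually large fluctuations (Ellis and Newman, 1978). These fluctuations make $Q(E)$ at least a constant times $s^{1/4}$. A quarter of the edges cannot produce them, however those edges are arranged.

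**Lemma 3** *In a critical block on $s\ge15000$ variables, every set $R$ of at most $s^2/8$ edges has $\Delta(R)\ge\frac18\log s$.*

## 3 Edge Recovery on a Budget

Suppose that we may retain $kn$ edges, and that the model is a disjoint union of critical blocks whose size is a large multiple of $k$. Most blocks must then lose most of their edges, and each such block contributes an error of order $\log k$.

**Theorem 1** *There is an absolute constant $c>0$ with the following property. Whenever $3\le k\le cn$, there is an attractive model on $n$ variables such that*

$$\Delta(R)\ge c\,\frac{n\log k}{k}\qquad\text{for every }R\text{ with }|R|\le kn.$$

*The model has no fields, and it has a unique fixed point for every $R$.*

The next theorem shows that this example is the worst one, up to a constant factor.

**Theorem 2** *For every attractive model on $n$ variables and every $k\ge3$, there is a set $R$ of at most $kn$ edges such that*

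$$\Delta(R')\le 15\,\frac{n\log k}{k}\qquad\text{for every }R'\supseteq R.$$

In particular, one can reach this error from any spanning tree by recovering at most $kn$ edges. We now describe how $R$ is obtained.

### 3.1 Deleting an Edge Gradually

Lemma 1 asks for a distribution that is close to $Pr$ and has small covariances on the deleted edges. To find one, we charge a price $a_e$ per unit of covariance on edge $e$, where $0\le a_e\le J_e$:

$$\Phi(a)=\min_{\mu\in\mathcal M}\Big[KL(\mu,Pr)+\sum_{e=ij}a_e\,\mathrm{Cov}_\mu(X_i,X_j)\Big]. \tag{2}$$

Here $\mathcal M$ is the set of all distributions on $\{-1,+1\}^n$. When $h\ge0$, we may instead take $\mathcal M$ to be the set $\mathcal M_+$ of distributions in which all variables have nonnegative means. This second choice is used only for Theorem 5.

**Lemma 4** *For either choice of $\mathcal M$, let $\mu_a$ be a minimizer in Equation 2, with mean vector $m$ and covariance matrix $C$. Then $\mu_a$ is the model with couplings $J-a$ and fields $h+am$. Moreover, $C\ge0$ and $\rho(aC)\le1$, and the matrix $B_{ij}=\sqrt{a_{ij}C_{ij}}$ has $\|B\|\le1$. In particular,*

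$$\sum_{e\in E}\sqrt{a_eC_e}\le\frac n2. \tag{3}$$

A price $a_e$ therefore deletes that much of the coupling on $e$, and replaces it by fields at the two endpoints. The inequality $\rho(aC)\le1$ says that the feedback through these fields is stable.

Call $a_eC_e$ the *cost* of edge $e$. By Equation 3, at most $n/(2\delta)$ edges cost more than $\delta^2$, and all other edges together cost at most $\delta n/2$. The costs also control what happens when prices change.

**Lemma 5** *For either choice of $\mathcal M$, and for price vectors $a$ and $a'$,*

$$\Phi(a')\le\Phi(a)+\sum_e(a'_e-a_e)\,C_e, \tag{4}$$

*where $C$ is the covariance matrix of $\mu_a$. Furthermore,*

$$\Phi(a)\le n\sqrt{\max_e a_e}. \tag{5}$$

### 3.2 Searching for the Edges to Retain

Algorithm 1 starts from low prices, and doubles the price of an edge whenever its cost is small. An edge that fails to reach its full price must have been costly in at least half of the rounds, and few edges can be. Prices are capped at $1$, so the number of rounds does not depend on the couplings. Deleted edges with larger couplings are handled by the mutual information term in Lemma 1.

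> **Algorithm 1** DOUBLING
>
> **input:** an attractive model and an integer $\ell\ge1$
>
> **output:** a set $R$ of retained edges and a price vector $a$
>
> **main:**
>
> 1. Let $\delta=2^{-\ell}$ and $\bar J_e=\min\{J_e,1\}$. Set $a\leftarrow\delta^2\bar J$.
> 2. Repeat $4\ell$ times:
>    - Take a minimizer $\mu_a$, and call an edge *heavy* if $a_eC_e>\delta^2$.
>    - Double $a_e$ for every edge that is not heavy and has $a_e<\bar J_e$.
> 3. Let $R$ consist of the edges that have $a_e<\bar J_e$ or are heavy for the final $\mu_a$.
> 4. Return $R$ and $a$.

**Lemma 6** *The adjacency matrix of the set $R$ returned by Algorithm 1 has norm at most $3/\delta$. Hence $|R|\le 3n/(2\delta)$. The returned prices satisfy $\Phi(a)\le(2\ell+1)\delta n$.*

Theorem 2 follows by taking $\delta$ of order $1/k$. Each round solves an optimization problem over the original model, so Algorithm 1 serves as an existence proof. We do not claim that it is efficient.

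### 3.3 Node Marginals

The same edges give a guarantee on marginals.

**Corollary 1** *Let $R$ be as in Theorem 2, and let $\tilde m_i$ be the mean of $X_i$ under $Pr'$ at a fixed point with estimate $Z_R$. Then $\tilde m$ is the mean vector of a distribution $\nu$ with $KL(\nu,Pr)\le 15\,n\log k/k$. If in addition $h_i\ge h_0>0$ for all $i$, then the true means $m_i$ satisfy*

$$\frac1n\sum_i(\tilde m_i-m_i)^2\le\frac{80\log k}{h_0\,k}.$$

## 4 Fully Disconnected Approximations

Lemma 6 bounds the spectral norm of the retained graph as well as its size. If every coupling is small compared with $\delta$, the retained edges therefore form a weakly coupled model, and we can afford to delete them too. What remains is a product distribution, that is, a mean-field approximation. Its divergence from $Pr$ is exactly the error of the corresponding mean-field estimate of $\log Z$.

**Theorem 3** *Let an attractive model on $n$ variables have all couplings at most $w\le1/2$. Then there is a product distribution $\mu$ such that*

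$$\Delta(\emptyset)\le KL(\mu,Pr)\le 35\,nw\log(1/w).$$

*Conversely, if $w\le1/15000$ and $n\ge\lceil1/w\rceil$, then some such model has $\Delta(\emptyset)\ge\frac1{32}\,nw\log(1/w)$.*

The upper bound places no condition on the degrees, the fields, or the total coupling at a variable. The two bounds together show that, as a function of the largest coupling, the Bethe and mean-field approximations have the same worst-case order of error on attractive models.

## 5 Choosing Edges in Practice

### 5.1 Ranking by Mutual Information

The recovery procedure of Choi and Darwiche (n.d., Algorithm 2) starts from a spanning tree. It scores each deleted edge by $MI(X_i;\hat X_e)$ under $Pr'$, and recovers a batch of edges with the highest scores. The adaptive version recomputes the scores after each batch, and the static version keeps the initial ranking.

A score reflects only the cycles that its own edge would close. It can therefore miss a short cycle from which two edges have been deleted. The next theorem shows that no choice of initial tree prevents this.

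**Theorem 4** *There is a constant $c'>0$ such that, for infinitely many $n$, some connected attractive model on $n$ variables has no fields, has a unique fixed point for every $R$, and satisfies the following.*

*(a) Some set $R$ of at most $2n$ edges has $\Delta(R)\le1/n$.*

*(b) From every spanning tree, adaptive recovery by mutual information, one edge at a time, has error at least $c'n$ throughout its first $n^2/20$ recoveries.*

*(c) From some spanning tree, the same bound holds for every batch size, and for the static ranking.*

### 5.2 Ranking by Strength

Choi and Darwiche also consider ranking edges by their strength in the model, but prefer mutual information. For attractive models with nonnegative fields, a local version of the simpler rule has a guarantee that Theorem 4 rules out for mutual information.

**Theorem 5** *Consider an attractive model with $h\ge0$, and an integer $k\ge2$. Let each variable select its $k$ incident edges with the largest couplings, or all of its edges if it has fewer than $k$. Then the set $R$ of selected edges satisfies $|R|\le kn$ and*

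$$\Delta(R)\le\frac{4\,n\log(4k)}{\sqrt k}.$$

This rate is weaker than that of Theorem 2, but the rule needs no inference. A single set of edges also serves for all nonnegative fields.

### 5.3 Two Restrictions

Theorem 2 does not extend to couplings of arbitrary sign. Take the complete graph with $h=0$ and all $J_e=-1$. Since $\sum_{i<j}x_ix_j\ge-n/2$, we have $Z\le2^ne^{n/2}$. If $d$ edges are deleted, the uniform parameters are a fixed point by symmetry, and its estimate is

$$(\cosh1)^d\sum_x\exp\Big(-\sum_{ij\in R}x_ix_j\Big)\ge2^n(\cosh1)^d$$

by Jensen's inequality. With $O(n)$ retained edges, this overestimates $\log Z$ by $\Omega(n^2)$.

Theorem 2 also has no analogue in which the budget is a bound on treewidth. A small edge budget therefore need not make exact inference cheap.

**Proposition 1** *There is a constant $c''>0$ and an infinite family of attractive models of degree four in which every $R$ of treewidth at most $c''n$ has $\Delta(R)\ge c''n$.*

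## 6 Related Work

*Edge deletion and the choice of structure.* The ED-BP approximation, the corrected partition function and the mutual information score are due to Choi and Darwiche (n.d., 2006, 2008). They prove exactness for a single deleted edge whose score is zero, and evaluate the recovery of many edges experimentally. Welling (2004) gives a related heuristic for choosing regions in generalized belief propagation (Yedidia et al., 2005). We know of no earlier matching bounds on the error in terms of the number of retained edges.

*Attractive models.* Sudderth et al. (2007) conjectured that the Bethe approximation underestimates $Z$ in attractive models, and Ruozzi (2012) proved it. Weller and Jebara (2014) showed that clamping a variable can only improve this bound. Watanabe (2026) decomposes the Bethe error into relative entropies and one nonnegative term per deleted edge. These results describe the sign and structure of the error. They do not show that it is concentrated on few edges.

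*Mean-field bounds.* Following Basak and Mukherjee (2017) and Jain et al. (2018), the mean-field error of a general Ising model was bounded by $O((n\|J\|_F)^{2/3})$ (Jain et al., 2019) and by $O(\sqrt n\,\|J\|_F)$ (Augeri, 2019). Eldan (2020) gave bounds in terms of other Schatten norms. Sharper estimates are available for nearly regular ferromagnets in a uniform field (Deb and Mukherjee, 2023). Theorem 3 requires attractive couplings, but needs neither regularity nor a bound on these norms.

Giving up a little entropy in order to reduce covariances is the central idea of Jain et al. (2019) and Eldan (2020), who do so by conditioning and by random tilting. Equation 2 does so through a structured mean-field problem in the sense of Saul and Jordan (1995). The matrix inequality used in Lemma 4 is due to Audenaert (2010), and we include its short proof.

*Graph sparsification.* Spectral sparsifiers preserve a graph's Laplacian within a factor $1\pm\varepsilon$ using $O(n/\varepsilon^2)$ reweighted edges (Batson et al., 2012). Bresler and Nagaraj (2019) show that sparse expanders approximate the low-order moments of the Curie–Weiss model. In our setting the retained couplings keep their values, and only node potentials compensate for the rest. Equation 3 plays a role similar to that of the sum of weighted effective resistances in Spielman and Srivastava (2011).

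## 7 Conclusion

For attractive binary pairwise models, the best possible choice of $kn$ edges leaves a worst-case error of order $n\log k/k$ in the log partition function, for $3\le k\le cn$. Disjoint critical blocks force this error, and the stability of the best approximation prevents anything worse. The mutual information rule does not attain this rate, or any rate that vanishes with $k$ uniformly in $n$. Ranking by strength attains a weaker rate when the fields are nonnegative. It remains open whether an efficient rule attains the optimal rate for arbitrary fields.

## APPENDIX

## A Proofs for Section 2

We use the following published facts about models with nonnegative couplings.

- **(F1)** For any fields, all covariances are nonnegative. The distributions conditioned on $X_j=+1$ and on $X_j=-1$ can be coupled so that the first sample dominates the second in every coordinate (Fortuin et al., 1971; Holley, 1974).
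- **(F2)** If $h\ge0$, then $\mathbb E[X_i]$ and $\mathbb E[X_iX_j]$ are nonnegative, and are nondecreasing in every coupling and field (Griffiths' inequalities; Kelly and Sherman, 1968).
- **(F3)** If $h\ge0$, then $\partial^2\mathbb E[X_i]/\partial h_j\partial h_l\le0$ for all $i,j,l$ (Griffiths et al., 1970).
- **(F4)** If $h=0$, then $\mathbb E[X_iX_j]$ is at most the sum of $\prod_{e\in P}\tanh J_e$ over the self-avoiding paths $P$ from $i$ to $j$ (Fisher, 1967).

We also use Corollary 4.2 of Ruozzi (2012): for a factor graph with binary variables and log-supermodular factors, the maximum of the negative Bethe free energy over locally consistent marginals is at most $\log Z$.

**Proof of Lemma 1** Let $\Psi'$ be the product of the potentials after deletion, without the edge parameters. Let $i(e)$ and $j(e)$ be the cloned endpoint and the other endpoint of a deleted edge $e$. Consider the distributions $\nu$ on the variables and clones under which each $\hat X_e$ has the same marginal as $X_{i(e)}$. With $H$ denoting entropy, define

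$$G(\nu)=\mathbb E_\nu[\log\Psi']+H(\nu)-\sum_{e\notin R}H_\nu(X_{i(e)}).$$

We first show that $\log Z_R=\max_\nu G(\nu)$, following the standard argument of Yedidia et al. (2005).

At a fixed point, Equation 1 gives

$$\mathbb E_{Pr'}\big[\log\theta_e(X_{i(e)})+\log\hat\theta_e(\hat X_e)\big]=\log z_e-H(X_{i(e)}).$$

Now $\log Z'$ is the entropy of $Pr'$ plus the expected logarithm of all its potentials. Hence $\log(Z'/\prod_e z_e)=G(Pr')$.

Conversely, let $\nu$ maximize $G$. Let $\mu$ be its marginal on the original variables, and let $b_e$ be its marginal on $(\hat X_e,X_{j(e)})$. Given these marginals, $H(\nu)$ is largest exactly when each clone is drawn independently given its neighbor. So $\nu$ has this form, and $G(\nu)$ equals

$$G(\mu,b)=H(\mu)+\mathbb E_\mu\Big[h\cdot X+\sum_{ij\in R}J_{ij}X_iX_j\Big]+\sum_{e\notin R}\Big(J_e\,\mathbb E_{b_e}[\hat X_eX_{j(e)}]-MI(b_e)\Big). \tag{A.1}$$

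Every pair $(\mu,b)$ with consistent node marginals arises from a feasible distribution in this way.

We claim that $\nu$ is strictly positive. In $\mu$ and in each $b_e$, flip every coordinate independently with probability $\epsilon$. The marginals stay consistent, the expectations change by $O(\epsilon)$, and no $MI(b_e)$ increases. If $\mu$ had a zero, some state of probability zero would be adjacent to a state of positive probability. Then $H(\mu)$ would increase by $\Omega(\epsilon\log(1/\epsilon))$, contradicting maximality. So $\mu>0$. If some $b_e$ had a zero, mixing it with the product of its marginals would increase $G$ for the same reason. This proves the claim.

The Lagrange conditions at the interior maximizer $\nu$ now give numbers $\lambda_e$ such that

$$\nu\propto\Psi'\prod_{e\notin R}\theta_e(x_{i(e)})\,\hat\theta_e(\hat x_e),\qquad \theta_e(s)=\nu(X_{i(e)}=s)\,e^{-\lambda_es},\qquad\hat\theta_e(s)=e^{\lambda_es}.$$

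These parameters satisfy Equation 1. Hence the maximum defining $Z_R$ is attained, and $\log Z_R=\max G(\mu,b)$.

Equation A.1 is the negative Bethe free energy of a factor graph with one factor for the whole retained model and one factor for each deleted edge. These factors are log-supermodular, so Ruozzi's result gives $\Delta(R)\ge0$.

Finally, for any consistent $(\mu,b)$,

$$\log Z-G(\mu,b)=KL(\mu,Pr)+\sum_{e=ij\notin R}\Big(J_e\big(\mathbb E_\mu[X_iX_j]-\mathbb E_{b_e}[\hat X_eX_j]\big)+MI(b_e)\Big).$$

Taking $b_e$ to be the product of the two node marginals makes the summand $J_e\mathrm{Cov}_\mu(X_i,X_j)$. Taking $b_e$ to be the pair marginal of $\mu$ makes it $MI_\mu(X_i;X_j)$. We choose the smaller for each edge. □

The next lemma is a standard covariance estimate.

**Lemma 7** *In a model with nonnegative couplings and arbitrary fields, the covariance matrix satisfies $0\le C_{ij}\le C_{jj}\le1$. If $\|J\|<1$, then $C\le(I-J)^{-1}=\sum_{r\ge0}J^r$.*

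**Proof** Fix $j$, and let $d_i=\frac12\big(\mathbb E[X_i\mid X_j=1]-\mathbb E[X_i\mid X_j=-1]\big)$. Then $C_{ij}=d_iC_{jj}$, and $0\le d_i\le1$ by (F1).

For $i\ne j$, the mean of $X_i$ given all other variables is $\tanh(h_i+(Jx)_i)$. Since $\tanh$ is 1-Lipschitz, the coupling in (F1) gives $d_i\le\sum_lJ_{il}d_l$. Thus $C\le I+JC$. Iterating this inequality proves the last claim. □

**Proof of Lemma 2** The uniform parameters are a fixed point by symmetry. Summing out the clones shows that its estimate is $2^nQ(R)\prod_{e\in E}\cosh J_e$. The same expression with $R=E$ equals $Z$. It remains to prove uniqueness.

At any fixed point, sum out the clones. The result is the retained model, in which each deleted edge $e=ij$ contributes a field $u_{e,i}$ at $i$ and a field $u_{e,j}$ at $j$. Here $\theta_e(s)\propto e^{u_{e,i}s}$, and if $\hat\theta_e(s)\propto e^{v_es}$, then $\tanh u_{e,j}=t_e\tanh v_e$.

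Let $m_{e,i}$ be the mean of $X_i$ when the field $u_{e,i}$ alone is removed, and define $m_{e,j}$ likewise. Dividing Equation 1 by $\theta_e$ gives $\tanh v_e=m_{e,i}$. Dividing it by $\hat\theta_e$ gives $\tanh u_{e,i}=t_em_{e,j}$. By the convexity of $\operatorname{artanh}$ on $[0,1)$,

$$|u_{e,i}|\le J_e|m_{e,j}|,\qquad |u_{e,j}|\le J_e|m_{e,i}|.$$

Put $g_i=\sum_e|u_{e,i}|$ and $M=(I-J_R)^{-1}g$. The means of the retained model vanish at zero field, and their derivatives in the fields are covariances. Lemma 7 therefore gives $|m_{e,i}|\le M_i$ and $|m_{e,j}|\le M_j$. It follows that $g\le J_{E\setminus R}M$, and so

$$0\le M=g+J_RM\le JM.$$

Since $\|J\|<1$, we get $M=0$. Hence all $u_{e,i}$, $u_{e,j}$ and $v_e$ vanish. □

**Proof of Lemma 3** Here $\|J\|=(s-1)/s$, so Lemma 2 applies.

Let $S$ be a sum of $s$ independent uniform signs, and let $Y$ be a standard Gaussian. Since $\cosh(1/s)^{\binom s2}\le e^{1/4}$,

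$$Q(E)\ge e^{-3/4}\,\mathbb E\big[e^{S^2/(2s)}\big]=e^{-3/4}\,\mathbb E\big[\cosh(Y/\sqrt s)^s\big].$$

Using $\log\cosh y\ge y^2/2-y^4/12$, we obtain

$$Q(E)\ge\frac{e^{-3/4}}{\sqrt{2\pi}}\int_{|y|\le s^{1/4}}e^{-y^4/(12s)}\,dy\ge e^{-1.06}s^{1/4}.$$

Every subgraph with even degrees is an edge-disjoint union of cycles. Hence, in any attractive model,

$$\log Q(R)\le\sum_{\text{cycles }K\subseteq R}\ \prod_{e\in K}t_e\le\sum_{r\ge3}\frac{\operatorname{tr}(J_R^r)}{2r}. \tag{A.2}$$

In the critical block, $|R|\le s^2/8$ implies $\|J_R\|_F\le1/2$. So $\operatorname{tr}(J_R^r)\le2^{-r}$ and $\log Q(R)\le1/24$. Therefore $\Delta(R)\ge\frac14\log s-1.11$, which is at least $\frac18\log s$ when $s\ge15000$. □

## B Proofs for Section 3

**Proof of Theorem 1** Let $c=5\cdot10^{-6}$ and $s=\lceil5000k\rceil$, so that $15000\le s\le n$. Take $\lfloor n/s\rfloor\ge n/(2s)$ disjoint critical blocks of size $s$, and leave the remaining variables isolated. By Lemma 2, the fixed point is unique, and the error is a sum of nonnegative contributions from the blocks.

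If $|R|\le kn$, then at most $8kn/s^2\le n/(4s)$ blocks retain more than $s^2/8$ edges. Lemma 3 applies to all other blocks, so

$$\Delta(R)\ge\frac n{4s}\cdot\frac{\log s}8\ge c\,\frac{n\log k}k.\qquad\square$$

**Proof of Lemma 4** Write $\mu=\mu_a$, and let $\mu'$ be the model with couplings $J-a$ and fields $h+am$. For a distribution $\nu$ with mean $m_\nu$, the objective in Equation 2 equals

$$KL(\nu,\mu')-\tfrac12(m_\nu-m)^Ta\,(m_\nu-m)+\text{constant}. \tag{B.1}$$

*First-order condition.* The distribution $\mu'$ lies in $\mathcal M$. For $\mathcal M_+$ this follows from (F2), because $h+am\ge0$. Take $\nu=(1-\epsilon)\mu+\epsilon\mu'$. By convexity, the first term of Equation B.1 is at most $(1-\epsilon)KL(\mu,\mu')$. The second term is $O(\epsilon^2)$. Minimality of $\mu$ forces $\mu=\mu'$. Thus $C\ge0$ by (F1), and $C$ is positive definite because $\mu$ has full support.

*Second-order condition.* By the Perron–Frobenius theorem, there is a nonzero $v\ge0$ with $aCv=\rho(aC)\,v$. For small $\epsilon>0$, take

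$$\nu(x)=\mu(x)\big(1+\epsilon\,v\cdot(x-m)\big).$$

Its mean is $m+\epsilon Cv\ge m$, so $\nu\in\mathcal M$. The objective changes by

$$\frac{\epsilon^2}2\big(v^TCv-v^TCaCv\big)+O(\epsilon^3)=\frac{\epsilon^2}2\big(1-\rho(aC)\big)\,v^TCv+O(\epsilon^3).$$

Hence $\rho(aC)\le1$.

*The matrix $B$.* Fix $r>1$. Let $y=\sum_{p\ge0}(aC/r)^p\mathbf 1$ and $u=Cy$. Both vectors are strictly positive, and $au\le ry$. By the Cauchy–Schwarz inequality,

$$\sum_jB_{ij}\sqrt{u_jy_j}\le\sqrt{(au)_i\,(Cy)_i}\le\sqrt r\,\sqrt{u_iy_i}.$$

Thus $\rho(B)\le\sqrt r$ for every $r>1$. Since $B$ is symmetric, $\|B\|\le1$. Equation 3 is the inequality $\frac12\mathbf 1^TB\mathbf 1\le n/2$. □

**Proof of Lemma 5** Equation 4 follows by using $\mu_a$ as a candidate for $\Phi(a')$.

For Equation 5, let $\alpha=\max_ea_e$, fix $q>1$, and put $a^{(p)}=q^{-2p}a$. At prices $a^{(p)}$, each cost is at most $q^{-2p}\alpha$. By Equation 3, the costs then sum to at most $q^{-p}\sqrt\alpha\,n/2$. Equation 4 gives

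$$\Phi(a^{(p-1)})-\Phi(a^{(p)})\le(q^2-1)\,q^{-p}\sqrt\alpha\,n/2.$$

Since $Pr\in\mathcal M$, we have $\Phi(a^{(p)})\le\sum_ea^{(p)}_e\to0$. Summing over $p\ge1$ yields $\Phi(a)\le(q+1)\sqrt\alpha\,n/2$. Now let $q\to1$. □

**Proof of Lemma 6** Initially $\Phi(a)\le\delta n$, by Equation 5. In any round, the edges that are not heavy have total cost at most

$$\delta\sum_e\sqrt{a_eC_e}\le\delta n/2.$$

By Equation 4, the round raises $\Phi$ by at most this amount. After $4\ell$ rounds, $\Phi(a)\le(2\ell+1)\delta n$.

Let $W_1,\dots,W_{4\ell}$ be the adjacency matrices of the heavy edges in the successive rounds, and let $W_*$ be that of the heavy edges for the final prices. Each is entrywise at most the corresponding matrix $B/\delta$, so each has norm at most $1/\delta$.

An edge reaches the price $\bar J_e$ after exactly $2\ell$ doublings. An edge that never reaches it was therefore heavy in more than $2\ell$ rounds. So the adjacency matrix $W$ of $R$ satisfies

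$$0\le W\le W_*+\frac1{2\ell}\sum_{p=1}^{4\ell}W_p.$$

Hence $\|W\|\le3/\delta$, and $|R|=\frac12\mathbf 1^TW\mathbf 1\le3n/(2\delta)$. □

To handle couplings larger than $1$, we need a bound on mutual information. Suppose two variables in $\{-1,+1\}$ have covariance $\gamma\in[0,1]$. Each of their four joint probabilities differs by $\gamma/4$ from the product of the marginals. The function $\eta(p)=-p\log p$ satisfies $|\eta(p)-\eta(p')|\le\eta(|p-p'|)$ when $|p-p'|\le1/2$ (Cover and Thomas, 1991). Since mutual information is the entropy of the product minus the joint entropy,

$$MI\le\gamma\log(4/\gamma). \tag{B.2}$$

We will also use the fact that $\sqrt\gamma\log(4/\gamma)$ is increasing on $[0,1/2]$.

**Proof of Theorem 2** Run Algorithm 1 with $\ell=\lfloor\log_2(2k/3)\rfloor\ge1$. Then $3/(2k)\le\delta<3/k$, so $|R|\le kn$ by Lemma 6.

Apply Lemma 1 to $R'\supseteq R$ with the final distribution $\mu_a$. All terms of the bound are nonnegative, so we may extend its sum to every $e\notin R$. Each such edge has $a_e=\bar J_e$ and is not heavy.

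For an edge with $J_e\le1$, we use the term $J_eC_e=a_eC_e$. These terms, together with $KL(\mu_a,Pr)$, sum to at most $\Phi(a)$.

For an edge with $J_e>1$, we have $a_e=1$ and $C_e\le\delta^2$. By Equation B.2, its mutual information is at most $\delta\log(4/\delta^2)\sqrt{a_eC_e}$. By Equation 3, these terms sum to at most $(\ell+1)\,\delta n\log2$.

Combining the two cases with Lemma 6,

$$\Delta(R')\le(2+\log2)(\ell+1)\,\delta n.$$

For $k\ge3$ we have $\ell+1\le\log_2(4k/3)\le1.83\log k$. Since $\delta<3/k$, the right side is at most $15\,n\log k/k$. □

**Proof of Corollary 1** Let $(\mu,b)$ be the marginals of the fixed point, so that $G(\mu,b)=\log Z_R$. Adding a vector $v$ to the fields adds $v\cdot\tilde m$ to Equation A.1. The modified model is still attractive, so the result is at most its log partition function. Thus, for all $v$,

$$v\cdot\tilde m-\log\mathbb E_{Pr}[e^{v\cdot X}]\le\Delta(R). \tag{B.3}$$

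Since $\tilde m\in(-1,1)^n$, there is a $v$ for which $\nu(x)\propto Pr(x)e^{v\cdot x}$ has mean $\tilde m$. For this $v$, the left side of Equation B.3 is $KL(\nu,Pr)$. This proves the first claim.

For the second claim, consider any fields $h'$ with all entries at least $h_0/2$. By (F3), the mean of $X_i$ under fields $\lambda h'$ is concave in $\lambda\ge0$, and it vanishes at $\lambda=0$. Its derivative at $\lambda=1$ is therefore at most $1$. That is, the covariance matrix under $h'$ satisfies $\sum_jC_{ij}h'_j\le1$. Since $C\ge0$, this gives $\|C\|\le2/h_0$.

Taylor's theorem now yields $\log\mathbb E_{Pr}[e^{v\cdot X}]\le v\cdot m+\|v\|_2^2/h_0$ whenever $\|v\|_\infty\le h_0/2$. Substituting $v=\frac{h_0}4(\tilde m-m)$ into Equation B.3 gives

$$\frac{3h_0}{16}\,\|\tilde m-m\|_2^2\le\Delta(R),$$

and Theorem 2 completes the proof. □

## C Proofs for Section 4

**Proof of Theorem 3** Lemma 1 gives $\Delta(\emptyset)\le KL(\mu,Pr)$ for every product distribution $\mu$.

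If $w>1/12$, take the point mass at a most probable state. Its divergence is at most $n\log2\le35\,nw\log(1/w)$. So assume $w\le1/12$, and choose $\ell\ge1$ with $6w\le\delta<12w$.

Let $R$ and $a$ be returned by Algorithm 1, and put $a'=J_{E\setminus R}$. All couplings are below $1$, so $a'\le a$. Equation 4 and Lemma 6 give

$$\Phi(a')\le\Phi(a)\le(2\ell+1)\delta n.$$

By Lemma 4, the minimizer $\mu_{a'}$ has couplings $J_R$. By Lemma 6, $\|J_R\|\le3w/\delta\le1/2$. Lemma 7 then shows that the covariance matrix $C'$ of $\mu_{a'}$ satisfies

$$\sum_{e\in R}J_eC'_e=\tfrac12\operatorname{tr}(J_RC')\le\tfrac12\sum_{r\ge2}\operatorname{tr}(J_R^r)\le\|J_R\|_F^2\le2|R|w^2\le\frac{nw}2.$$

Applying Equation 4 once more,

$$\Phi(J)\le(2\ell+1)\delta n+\frac{nw}2\le12\,nw\Big(2\log_2\frac1{6w}+1\Big)+\frac{nw}2\le35\,nw\log\frac1w.$$

By Lemma 4, the minimizer $\mu_J$ has no couplings. It is therefore a product distribution, and $\Phi(J)=KL(\mu_J,Pr)$.

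For the converse, let $s=\lceil1/w\rceil\le2/w$. Take $\lfloor n/s\rfloor$ disjoint critical blocks of size $s$, and leave the other variables isolated. Lemmas 2 and 3 give

$$\Delta(\emptyset)\ge\frac n{2s}\cdot\frac{\log s}8\ge\frac1{32}\,nw\log\frac1w.\qquad\square$$

## D Proofs for Section 5

Let $\Gamma$ be a connected 3-regular graph on $N$ vertices. Its *prism* consists of an upper and a lower copy of $\Gamma$, with a *rung* joining the two copies of each vertex. The prism has $2N$ vertices, $4N$ edges, and degree four. We give it no fields, and we set $t_e=t=2^{-16}$ on every edge.

**Lemma 8** *Suppose a model satisfies the hypotheses of Lemma 2 and contains this prism. If $R$ omits $d$ upper edges, then $\Delta(R)\ge d\log(1+t^4)$.*

**Proof** Recover the deleted edges one at a time, leaving the upper edges until last. Recovering $e=ij$ multiplies $Q$ by $1+t_e\mathbb E[X_iX_j]$, where the expectation is in the currently retained model. By (F2), this factor is at least $1$.

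When an upper edge is recovered, its endpoints are already joined by two rungs and a lower edge. By (F2), $\mathbb E[X_iX_j]\ge t^3$, so the factor is at least $1+t^4$. □

**Proof of Theorem 4** For infinitely many $N$ there is a connected 3-regular graph $\Gamma$ on $N$ vertices with girth $g\ge\frac12\log_2N$ (Erdős and Sachs, 1963). Take such a graph with $N\ge30$.

The model consists of the prism of $\Gamma$, a clique on $N$ further variables with $t_e=N^{-2}$, and one bridge between them with $t_e=t$. There are no fields, and $n=3N$. Every row of $J$ sums to less than $1$, so Lemma 2 applies.

*(a)* Retain the prism, the bridge and a spanning tree of the clique. This uses $5N\le2n$ edges. The error is $\log Q$ of the clique. By the first inequality in Equation A.2, it is at most

$$\sum_{r\ge3}\frac{N^r\cdot N^{-2r}}{2r}\le N^{-3}\le\frac1n.$$

*(b)* At the uniform fixed point, $X_i$ and $\hat X_e$ are uniform signs with correlation $r_e=t_e\mathbb E[X_iX_j]\ge0$, where the expectation is in the retained model. Their mutual information is a strictly increasing function of $r_e$. So edges are ranked by $r_e$.

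Every spanning tree of the model contains a spanning tree of the clique. As long as the clique is incomplete, some deleted clique edge therefore has endpoints at distance two in the retained clique. By (F2), this edge has $r_e\ge N^{-6}$.

Now consider a deleted prism edge whose recovery would close no cycle shorter than $g$. Every retained self-avoiding path between its endpoints stays in the prism and has length at least $g-1$. By (F4),

$$r_e\le t\sum_{p\ge g-1}(4t)^p\le(4t)^g=2^{-14g}\le N^{-7}.$$

Such an edge is never chosen while the clique is incomplete. Initially $\binom{N-1}2\ge n^2/20$ clique edges are deleted. So during the first $n^2/20$ recoveries, every recovered prism edge closes a cycle shorter than $g$.

Project sets of prism edges to $\Gamma$ by discarding the rungs and adding the two copies modulo 2. A cycle shorter than $g$ projects to a subgraph with even degrees and fewer than $g$ edges, which must be empty. The retained part of the prism begins as a tree, and each recovery enlarges its cycle space by one such short cycle. Hence every retained prism cycle has empty projection.

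A cycle of upper edges has nonempty projection, so the retained upper edges form a forest. More than $N/2$ of the $3N/2$ upper edges therefore remain deleted. Lemma 8 gives $\Delta(R)\ge\frac n6\log(1+t^4)$.

*(c)* Start from a tree that contains a spanning star of the clique. Then every deleted clique edge has $r_e\ge N^{-6}$ at every ranking. Any prism edge placed ahead of one of them closes a cycle shorter than $g$ with edges already retained at the time of that ranking. So the argument of (b) applies to every batch size, and to the static ranking. □

**Proof of Theorem 5** We use $\mathcal M=\mathcal M_+$. Let $\kappa_i$ be the smaller of $1$ and the $k$-th largest coupling at $i$, with $\kappa_i=0$ if $i$ has fewer than $k$ edges. Define prices

$$A_{ij}=\min\big\{J_{ij},\ \max\{\kappa_i,\kappa_j\}\big\}.$$

Then $(A\mathbf 1)_i\ge k\kappa_i$ for every $i$. Also, $A_e=\min\{J_e,1\}$ for every $e\notin R$.

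Fix $\tau\in(0,1]$ and let $a=\tau A$. Let $m$, $C$ and $B$ be as in Lemma 4, and put $\chi_i=C_{ii}=1-m_i^2$. We claim that

$$\sum_ea_eC_e\le1.23\,n/\sqrt k. \tag{D.1}$$

First, let $f=am\ge0$. The field of $\mu_a$ at $i$ is at least $f_i$, so $m_i\ge\tanh f_i$ by (F2). Hence $\chi_if_i\le f_i/\cosh^2f_i\le1/2$, and so $\chi^Tam\le n/2$.

Second, let $\Lambda=\operatorname{diag}(\chi)$. Since $0\le\Lambda\le C$,

$$\|\Lambda^{1/2}a\Lambda^{1/2}\|=\rho(a\Lambda)\le\rho(aC)\le1.$$

Hence $\chi^Ta\chi\le\sum_i\chi_i\le n$.

Since $0\le m_j\le1$, we have $1\le m_j+\chi_j$. The two estimates therefore give

$$k\sum_i\tau\kappa_i\chi_i\le\chi^Ta\mathbf 1\le\chi^Tam+\chi^Ta\chi\le\frac{3n}2.$$

Assign each edge to an endpoint $i$ with the larger value of $\kappa$. By Lemma 7, its cost is at most $\tau\kappa_i\chi_i$. Using $\|B\|\le1$,

$$\sum_ea_eC_e\le\sum_i\sqrt{\tau\kappa_i\chi_i}\,(B\mathbf 1)_i\le\sqrt{\frac{3n}{2k}}\,\sqrt n,$$

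which proves Equation D.1.

Let $L=\lceil\log_2k\rceil$. Equation 5 gives $\Phi(2^{-L}A)\le n/\sqrt k$. Doubling all prices $L$ times, and using Equations 4 and D.1, we obtain

$$\Phi(A)\le(1+1.23L)\,n/\sqrt k.$$

Apply Lemma 1 with $\mu_A$. The divergence and the deleted edges with $J_e\le1$ together contribute at most $\Phi(A)$. The other deleted edges have $A_e=1$, and we bound their mutual information by Equation B.2:

- Those with $C_e>1/k$ contribute at most $1.23\,n\log(4k)/\sqrt k$, by Equation D.1.
- Those with $C_e\le1/k$ contribute at most $\frac12\,n\log(4k)/\sqrt k$, by Equation 3.

The total is at most $\big(1+1.23L+1.73\log(4k)\big)\,n/\sqrt k\le4\,n\log(4k)/\sqrt k$. □

**Proof of Proposition 1** Take the prisms of a family of 3-regular expanders, so that $n=2N$. For some constant $\beta>0$, every set $U$ of at most $N/2$ vertices of $\Gamma$ has at least $\beta|U|$ outgoing edges.

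Suppose $R$ has treewidth at most $c''n$. Then so does its restriction to the upper copy. Hence there is a set $S$ of at most $c''n+1$ upper vertices whose removal leaves two parts, each of size at most $2N/3$, with no retained edge between them.

The smaller part has at least $N/3-|S|$ vertices. At most $3|S|$ of its outgoing upper edges end in $S$. So at least $\beta(N/3-|S|)-3|S|$ upper edges are deleted. This is at least $\beta N/6$ when $c''$ is small and $N$ is large. Lemma 8 completes the proof, after decreasing $c''$ if necessary. □

## References

Audenaert, K. M. R., 2010. Spectral radius of Hadamard product versus conventional product for non-negative matrices. Linear Algebra and its Applications 432, 366–368.

Augeri, F., 2019. A transportation approach to the mean-field approximation. arXiv:1903.08021.

Basak, A., Mukherjee, S., 2017. Universality of the mean-field for the Potts model. Probability Theory and Related Fields 168, 557–600.

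Batson, J., Spielman, D. A., Srivastava, N., 2012. Twice-Ramanujan sparsifiers. SIAM Journal on Computing 41 (6), 1704–1721.

Bresler, G., Nagaraj, D., 2019. Stein's method for stationary distributions of Markov chains and application to Ising models. Annals of Applied Probability 29 (5). arXiv:1712.05743.

Choi, A., Darwiche, A., n.d. An edge deletion semantics for belief propagation. Manuscript, University of California, Los Angeles.

Choi, A., Darwiche, A., 2006. An edge deletion semantics for belief propagation and its practical impact on approximation quality. In: AAAI. pp. 1107–1114.

Choi, A., Darwiche, A., 2008. Approximating the partition function by deleting and then correcting for model edges. In: UAI. pp. 79–87.

Cover, T. M., Thomas, J. A., 1991. Elements of Information Theory. Wiley.

Deb, N., Mukherjee, S., 2023. Fluctuations in mean-field Ising models. Annals of Applied Probability 33 (3).

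Eldan, R., 2020. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. Probability Theory and Related Fields 176. arXiv:1811.11530.

Ellis, R. S., Newman, C. M., 1978. The statistics of Curie–Weiss models. Journal of Statistical Physics 19, 149–161.

Erdős, P., Sachs, H., 1963. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe 12, 251–257.

Fisher, M. E., 1967. Critical temperatures of anisotropic Ising lattices. II. General upper bounds. Physical Review 162, 480–485.

Fortuin, C. M., Kasteleyn, P. W., Ginibre, J., 1971. Correlation inequalities on some partially ordered sets. Communications in Mathematical Physics 22, 89–103.

Griffiths, R. B., Hurst, C. A., Sherman, S., 1970. Concavity of magnetization of an Ising ferromagnet in a positive external field. Journal of Mathematical Physics 11, 790–795.

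Holley, R., 1974. Remarks on the FKG inequalities. Communications in Mathematical Physics 36, 227–231.

Jain, V., Koehler, F., Mossel, E., 2018. The mean-field approximation: Information inequalities, algorithms, and complexity. In: COLT. arXiv:1802.06126.

Jain, V., Koehler, F., Risteski, A., 2019. Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: A unified perspective. In: STOC.

Kelly, D. G., Sherman, S., 1968. General Griffiths' inequalities on correlations in Ising ferromagnets. Journal of Mathematical Physics 9, 466–484.

Ruozzi, N., 2012. The Bethe partition function of log-supermodular graphical models. In: NIPS. arXiv:1202.6035.

Saul, L. K., Jordan, M. I., 1995. Exploiting tractable substructures in intractable networks. In: NIPS. pp. 486–492.

Spielman, D. A., Srivastava, N., 2011. Graph sparsification by effective resistances. SIAM Journal on Computing 40 (6), 1913–1926.

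Sudderth, E. B., Wainwright, M. J., Willsky, A. S., 2007. Loop series and Bethe variational bounds in attractive graphical models. In: NIPS.

Watanabe, Y., 2026. The geometry of exact recovery in belief propagation. arXiv:2612.35983.

Weller, A., Jebara, T., 2014. Clamping variables and approximate inference. In: NIPS.

Welling, M., 2004. On the choice of regions for generalized belief propagation. In: UAI.

Yedidia, J. S., Freeman, W. T., Weiss, Y., 2005. Constructing free-energy approximations and generalized belief propagation algorithms. IEEE Transactions on Information Theory 51 (7), 2282–2312.
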